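\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}

\title{Marginal Sequential Monte Carlo and the Sign Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study marginal sequential Monte Carlo (SMC) for Feynman--Kac models with signed or complex kernels. When the average sign decays exponentially, standard SMC needs a number of particles exponential in the time horizon. We show that marginalization removes this dependence: under stability and overlap conditions, normalized estimates converge at rate $N^{-1/2}$ uniformly in time, on general state spaces. We then determine how many particles are needed. If particles are proposed from the squared modulus of the current approximation, the growth rate of the second moment can be computed exactly. For a normal kernel with eigenvalues $\lambda_i$ it solves the equation of an ideal Bose gas, with critical population $N_c=\sum_{i\ge1}|\lambda_i|^2/(|\lambda_0|^2-|\lambda_i|^2)$. For large diffuse models a single run has a sharp phase transition: its squared overlap with the leading eigenfunction is asymptotically $(1-N_c/N)_+$, uniformly over long times and initial conditions. Finally, marginal SMC is shown to estimate unnormalized integrals with no more variance than standard SMC for every finite $N$.
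\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) algorithms use $N$ weighted particles to follow a flow of measures
\begin{equation}\label{eq:flow}
\gamma_n(\rd y)=\int\gamma_{n-1}(\rd x)\,Q_n(x,\rd y).
\end{equation}
For non-negative kernels their theory is well developed, and stability of the flow leads to error bounds which are uniform in time \citep{DM04,JR24}.

In marginal SMC \citep{KFD05,LZCC05} each weight is computed by summing over all possible parents of the particle, at a cost of $O(N^2)$ per step. \citet{CJ23} established limit theorems for these algorithms and showed that marginalization does not increase the asymptotic variance of a particle filter. They left open how large the gain can be and whether it justifies the cost. Under their assumptions the weights are bounded above and away from zero, so the gain is at most a constant factor. At finite $N$ even the ordering of the variances was unresolved: \citet{LDS22} prove a one-step comparison and point out that it does not imply a comparison of the complete algorithms (see also \citealp{KSW26}).

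We show that the gain is exponential in time when the kernels are signed or complex. Such flows describe fermions, quantum dynamics and transport with negative weights. Standard SMC can only follow the flow generated by the moduli $|Q_n|$ and attach a phase to each path, so its signal-to-noise ratio typically decays exponentially. This is the \emph{sign problem}. A marginal weight sums over parents before any modulus is taken, which lets opposite contributions cancel.

Cancellation is an old idea in computational physics. \citet{AKLS82} used it in continuous space, and related schemes appear in \citet{Hut20} and \citet{BMZ21}. On discrete spaces it underlies the method of \citet{BTA09}, which is observed to work only above a critical population \citep{SBF12}. The rigorous results we know of do not capture this effect. The bound of \citet[Theorem 1]{LW20} for $n$ iterations of a symmetric matrix $A$ requires a population proportional to $n(\|A\|_1/\|A\|_2)^{2n}$, as if nothing cancelled. The main bound of \citet{WW23} for the related sparsified iterations of \citet{LiW17} assumes that the matrix of moduli is already contractive. \citet{DDS15} obtain time-uniform bounds for one particular signed flow, the derivative of a positive filter.

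Our first result is a time-uniform $N^{-1/2}$ bound for time-inhomogeneous complex flows, which permits the flow of moduli to grow exponentially faster than the flow itself (Theorem~\ref{thm:uniform}). We then give a proposal for which the second moment can be computed exactly (Theorem~\ref{thm:exact}), and prove that individual runs undergo a phase transition at an explicit population size $N_c$ (Theorem~\ref{thm:transition}). We also compare marginal and standard SMC at finite $N$ (Proposition~\ref{prop:compare}) and bound what other proposals can achieve (Proposition~\ref{prop:lower}).

Several ingredients have antecedents. Sampling from a squared modulus is used in bilinear quantum Monte Carlo \citep{ZK93} and in randomized linear algebra, where the squared Hilbert--Schmidt norm is a familiar sample size \citep{FKV04,RV07}. Perturbed power iterations are studied by \citet{HP14}. Our second-moment recursion has the form of the selection--mutation model of \citet{Kin78}, which is known to condense. The finite-$N$ comparison uses a two-particle recursion like that of \citet{CDG11}.

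Section~\ref{sec:alg} describes the algorithms and two examples. The results are in Section~\ref{sec:results} and are discussed in Section~\ref{sec:disc}. Proofs are in Appendices~\ref{app:uniform}--\ref{app:compare}.

\section{Marginal sequential Monte Carlo for complex kernels}\label{sec:alg}

Let $E$ be a Polish space with a reference probability measure $\nu$. For a complex measure $\gamma$ we write $|\gamma|$ for its variation, $\|\gamma\|=|\gamma|(E)$ and $\gamma(\varphi)=\int\varphi\,\rd\gamma$. For a complex kernel $Q$ we put $|Q|(x,\cdot)=|Q(x,\cdot)|$ and $\|Q\|=\sup_x\|Q(x,\cdot)\|$. The flow \eqref{eq:flow} has semigroup $\Gamma_{k:n}=Q_{k+1}\cdots Q_n$. The flow of moduli is
\[
\gamma_n^+=|\gamma_0|\,|Q_1|\cdots|Q_n|,
\]
which we assume finite. The ratio $|\gamma_n(1)|/\gamma_n^+(1)$ is called the average sign.

\begin{algorithm}[h]
\caption{Marginal SMC, step $n\geq0$}\label{alg}
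\begin{algorithmic}[1]
\State Set $\mu_n^N=\gamma_0$ if $n=0$, and $\mu_n^N=\gamma_{n-1}^NQ_n$ otherwise.
\State Using the past, choose a probability measure $r_n$ with $\mu_n^N\ll r_n$, and a number $t_n\ge0$.
\State Draw $X_n^1,\dots,X_n^N$ independently from $r_n$, and let $G_n^N=\rd\mu_n^N/\rd r_n$.
\State Independently draw $Y_n^1,\dots,Y_n^L$ from $\nu$ and $\omega_n^1,\dots,\omega_n^L$ uniformly from the unit circle.
\State Set $\gamma_n^N=N^{-1}\sum_{i=1}^NG_n^N(X_n^i)\,\delta_{X_n^i}+A_n$, where $A_n=t_nL^{-1/2}\sum_{l=1}^L\omega_n^l\,\delta_{Y_n^l}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is unbiased: $\E\gamma_n^N(\varphi)=\gamma_n(\varphi)$. We call it \emph{plain} when $t_n\equiv0$. In that case a population which becomes zero stays zero. The auxiliary particles $A_n$ are used only for statements about a single run over an unbounded horizon. During such a run the signal may occasionally cancel by accident, and $A_n$ restores it. Their number will be $o(N)$, and their variance will be of order $N^{-4/3}$ rather than $N^{-1}$.

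We consider three ways of choosing $r_n$.
\begin{itemize}
\item The \emph{mixture rule} takes $r_0=M_0$ and $r_n=|\gamma_{n-1}^N|M_n/\|\gamma_{n-1}^N\|$, for a probability measure $M_0$ and Markov kernels $M_n$. For non-negative kernels its plain version is Algorithm~1 of \citet{CJ23}.
\item The \emph{independent rule} uses one fixed proposal at all times, as in an independent particle filter with complete matching \citep{LZCC05}.
\item The \emph{squared rule} applies when $\mu_n^N$ has a density $f_n\in L^2(\nu)$. It takes $r_n=|f_n|^2\nu/\|f_n\|_2^2$, so that $G_n^N=\|f_n\|_2^2/\overline{f_n}$.
\end{itemize}
If $\gamma_{n-1}^N=\sum_jw^j\delta_{x^j}$ and $Q_n$ has density $Q_n(x,y)$, then $\|f_n\|_2^2$ is a double sum of inner products of the rows $Q_n(x^j,\cdot)$. The squared rule can be sampled by rejection, using $|f_n|^2\le(\sum_j|w^j|)\sum_j|w^j||Q_n(x^j,\cdot)|^2$. This may cost more than the mixture rule; our results count particles.

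\emph{Standard SMC} has the same initial step as the plain mixture rule. Given weighted particles $(w^j,x^j)$, each of the $N$ new particles independently selects a parent $j$ with probability proportional to $|w^j|$, moves to $y\sim M_n(x^j,\cdot)$, and receives the weight
\[
\frac{\sum_k|w^k|}{N}\,\frac{w^j}{|w^j|}\,\frac{\rd Q_n(x^j,\cdot)}{\rd M_n(x^j,\cdot)}(y).
\]
We denote the resulting unbiased estimate of $\gamma_n$ by $\widetilde\gamma_n^N$.

\subsection{Examples of complex flows}\label{sec:ex}

\subsubsection{Fermions}
For $p$ fermions in $\mathbb R^d$ take $E=(\mathbb R^d)^p$ and
\[
Q(x,\rd y)=\frac1{p!}\det[g_\tau(x_i-y_j)]\,e^{-\tau U(y)}\rd y .
\]
Here $g_\tau$ is the heat kernel, and the symmetric potential $U$ is bounded below with $e^{-\tau U}$ integrable. Replacing the determinant by the permanent and dropping $e^{-\tau U}$ gives a Markov kernel $M$ with $|Q|\le e^{-\tau\inf U}M$. With respect to $\nu\propto e^{-\tau U}\rd y$, the density of $Q$ is bounded, symmetric and real analytic.

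\subsubsection{Tensor powers}
Let $B$ be a normal matrix with no zero row, a simple eigenvalue $1$, and remaining eigenvalues of modulus less than $1$, not all zero. The probability distribution $\Pi(x,y)=|B(x,y)|^2/\|B\|_{\HS}^2$ has two equal marginals $\pi$. With respect to $\nu=\pi^{\otimes d}$, the density
\[
Q(x,y)=\prod_{i=1}^d\frac{B(x_i,y_i)}{\sqrt{\pi(x_i)\pi(y_i)}}
\]
defines an operator unitarily equivalent to $B^{\otimes d}$. A simple case is the evolution of $d$ spins in complex time,
\begin{equation}\label{eq:spin}
B=\frac12\begin{pmatrix}1+\mathrm i\theta&1-\mathrm i\theta\\1-\mathrm i\theta&1+\mathrm i\theta\end{pmatrix},\qquad0<\theta<1 .
\end{equation}
Here $|Q(x,y)|\equiv(1+\theta^2)^{d/2}$, and the average sign for $\gamma_0=\nu$ is $(1+\theta^2)^{-dn/2}$.

\section{Convergence Results}\label{sec:results}

We begin with the mixture rule. Multiplying $\gamma_0$ and the $Q_n$ by positive constants multiplies $\gamma_n$ and $\gamma_n^N$ by the same factor. We therefore state the assumptions for the scaling in which $\|\gamma_n\|=1$ for all $n$; the algorithm does not need to know this scaling. Fix $\alpha\geq1$ and $\theta\in(0,1)$.

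\begin{assumption}\label{a:weights}
We have $|\gamma_0|\le\alpha M_0$ and $|Q_n|(x,\cdot)\le\alpha M_n(x,\cdot)$ for all $n\geq 1$ and $x\in E$.
\end{assumption}

\begin{assumption}\label{a:stable}
There are functions $h_n$ with $\|h_n\|_\infty\le\alpha$, $\nu(|h_n|)\ge1/\alpha$, $Q_nh_n=h_{n-1}$ and $\gamma_n(h_n)=1$, such that
$\|\Gamma_{k:n}(x,\cdot)-h_k(x)\gamma_n\|\le\alpha\theta^{n-k}$ for all $x$ and $0\le k\le n$.
\end{assumption}

\begin{assumption}\label{a:overlap}
There is a decomposition $Q_n=R_n+S_n$ with $|R_n|(x,\cdot)\le\alpha\nu$ for all $x$, and $\big\||S_{k+1}|\cdots|S_n|\big\|\le\alpha\theta^{n-k}$ for $0\le k<n$.
\end{assumption}

Assumption~\ref{a:weights} is the usual bound on the weights. Assumption~\ref{a:stable} says that the complex flow forgets its initial condition up to a scalar. Assumption~\ref{a:overlap} asks that the rows overlap, so that they can cancel, apart from a remainder $S_n$ which may be singular. All three allow $\gamma_n^+(1)$ to grow exponentially.

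Suppose for instance that, before rescaling, $Q_n=Q$ has a bounded density with respect to $\nu$. Then $Q$ is compact on $L^2(\nu)$ and maps that space boundedly into the bounded functions. Assumptions~\ref{a:stable} and~\ref{a:overlap} therefore hold, with $S_n=0$, if the eigenvalue of largest modulus is unique and algebraically simple and its right eigenfunction $h$ has $\gamma_0(h)\ne0$. This covers the fermion model with a non-degenerate ground state. The following result is proved in Appendix~\ref{app:uniform}.

\begin{theorem}[Time-uniform convergence]\label{thm:uniform}
Under Assumptions~\ref{a:weights}--\ref{a:overlap}, use the mixture rule with $L=1$, $t_0=N^{-2/3}\|\gamma_0\|$ and $t_n=N^{-2/3}\|Q_n\|\,\|\gamma_{n-1}^N\|$. There is a constant $C$, depending only on $\alpha$ and $\theta$, such that the following hold for all $N\ge1$, $n\ge0$ and $\|\varphi\|_\infty\le1$.
\begin{enumerate}
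\item[(a)] $\E|\gamma_n^N(\varphi)-\gamma_n(\varphi)|^2\le\|\gamma_n\|^2\,[(1+C/N)^{n+1}-1]$. This also holds for the plain algorithm.
\item[(b)] If $\|g\|_\infty\le1$ and $|\gamma_n(g)|\ge b\|\gamma_n\|$ with $b>0$, then
\[
\E\left[1\wedge\left|\frac{\gamma_n^N(\varphi)}{\gamma_n^N(g)}-\frac{\gamma_n(\varphi)}{\gamma_n(g)}\right|\right]\le\frac{C}{b^2\sqrt N}.
\]
\end{enumerate}
\end{theorem}

The truncation in (b) is needed because the denominator is signed. A zero denominator is counted as an error of $1$.

\subsection{The critical population}

Theorem~\ref{thm:uniform} does not say where stability begins. To locate this point, let $Q_n(x,\rd y)=Q(x,y)\nu(\rd y)$ with
\[
\|Q\|_{\HS}^2=\iint|Q(x,y)|^2\,\nu(\rd x)\nu(\rd y)<\infty,
\]
and let $\gamma_0=f_0\nu$ with $0\ne f_0\in L^2(\nu)$. The kernel acts on $L^2(\nu)$ by $fQ(y)=\int f(x)Q(x,y)\nu(\rd x)$. We assume that its spectral radius is positive, and scale it to be $1$. Recall that $f_n$ is the random density of $\mu_n^N$.

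Since $1\le\|Q^j\|_{\HS}\le\|Q\|_{\HS}\|Q^{j-1}\|_{2\to2}$, for each $N\ge2$ there is a unique $z\in(0,1)$ such that
\begin{equation}\label{eq:z}
\sum_{j\ge1}z^j\|Q^j\|_{\HS}^2=N-1.\qquad\text{We put}\quad\Lambda_N=\frac{1-1/N}{z}.
\end{equation}

\begin{assumption}\label{a:normal}
The operator $Q$ is normal. Its eigenvalues, counted with multiplicity, satisfy $\lambda_0=1$ and $|\lambda_i|\le\theta$ for $i\ge1$.
\end{assumption}

Under this assumption let $\psi_i$ be orthonormal eigenfunctions. Equation \eqref{eq:z} becomes the first of the following formulas, and the second defines the critical population:
\begin{equation}\label{eq:bose}
\sum_{i\ge0}\frac{z|\lambda_i|^2}{1-z|\lambda_i|^2}=N-1,\qquad\qquad N_c=\sum_{i\ge1}\frac{|\lambda_i|^2}{1-|\lambda_i|^2}.
\end{equation}
These are the fugacity equation and the condensation threshold of an ideal Bose gas with energy levels $-\log|\lambda_i|^2$ at unit temperature. Appendix~\ref{app:exact} shows that they govern the algorithm.

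\begin{theorem}[Exact growth rate]\label{thm:exact}
Use the plain squared rule with $N\ge2$, and let $0\neq\varphi\in L^2(\nu)$.
\begin{enumerate}
\item[(a)] We have $\limsup_n(\E|\gamma_n^N(\varphi)|^2)^{1/n}\le\Lambda_N$. The limit exists and equals $\Lambda_N$ if, almost surely, each $f_n$ is either the zero function or non-zero $\nu$-almost everywhere.
\item[(b)] Under Assumption~\ref{a:normal}, $\Lambda_N\ge1+(1-\theta^2)(N_c/N-1)-1/N$. If $N>N_c+1$, then for all $n$
\[
\E|\gamma_n^N(\varphi)|^2\le\frac{2\|f_0\|_2^2\|\varphi\|_2^2}{1-N_c/N}\left(1+\frac{N_c}{N(N-1-N_c)}\right)^n .
\]
\end{enumerate}
\end{theorem}

The condition for equality in (a) holds, for example, if $E$ is a Euclidean space, $\nu$ has a Lebesgue density, and $f_0$ and the rows of $Q$ are real analytic. Above the threshold, the growth per step in (b) is of order $N^{-2}$. For a fixed model, a population of order $\sqrt n$ therefore keeps the second moment bounded up to time $n$. The usual requirement for standard SMC on positive models is of order $n$ \citep{CDG11}.

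A large second moment could be caused by rare runs. Our main result shows that the transition also occurs in a typical run. Consider a sequence of models and population sizes $N\to\infty$, with $\alpha$ and $\theta$ fixed and $N_c$ of order $N$.

\begin{assumption}\label{a:diffuse}
For every $x$ we have $0<\|Q(x,\cdot)\|_2^2\le\alpha\|Q\|_{\HS}^2$. The number of auxiliary particles satisfies $\sqrt N\le L=o(N)$ and, for independent $Y,Y^1,\dots,Y^L$ with law $\nu$,
\[
\Pp\Big(\frac1L\sum_{l=1}^L|Q(Y^l,Y)|^2<\sqrt N\Big)\to0 .
\]
\end{assumption}

The average in this condition has mean $\|Q\|_{\HS}^2$, which is of order $N$. We only ask that it should not typically fall short of its mean by a factor of order $\sqrt N$. The assumption holds with $L=\lceil\sqrt N\rceil$ whenever $\sup|Q(x,y)|/\inf|Q(x,y)|$ stays bounded, whatever the phases. The next theorem is proved in Appendix~\ref{app:transition}.

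\begin{theorem}[Phase transition]\label{thm:transition}
Under Assumptions~\ref{a:normal} and~\ref{a:diffuse}, suppose that $N_c/N\to\rho\in(0,\infty)$. Use the squared rule with $t_n=N^{-2/3}\|f_n\|_2$. Then
\[
\sup_{f_0\ne0}\ \sup_{n\ge N}\ \E\left|\frac{|\langle f_n,\psi_0\rangle|^2}{\|f_n\|_2^2}-(1-\rho)_+\right|\longrightarrow0 .
\]
\end{theorem}

Below the threshold, a run becomes asymptotically orthogonal to the leading eigenfunction even if it starts there. Above it, a run finds that eigenfunction from any start and keeps the fraction $1-N_c/N$ of its squared norm on it.

For the tensor powers of Section~\ref{sec:ex}, all rows have the same norm and
\[
N_c=\sum_{j\ge1}\big(\|B^j\|_{\HS}^{2d}-1\big)\sim\|B\|_{\HS}^{2d}\qquad(d\to\infty).
\]
Let $I$ be the mutual information of $\Pi$. The function $|Q|^2/\|Q\|_{\HS}^2$ is the density of $\Pi^{\otimes d}$ with respect to $\nu\otimes\nu$. The soft covering lemma \citep{Wyn75,Cuf13} states that its average over $Y^1,\dots,Y^L$ tends to $1$ in $L^1$ when $L\ge e^{d(I+\varepsilon)}$ for a fixed $\varepsilon>0$. Hence Assumption~\ref{a:diffuse} can be met whenever $I<\log\|B\|_{\HS}^2$. In example \eqref{eq:spin} we have $I=0$ and $N_c\sim(1+\theta^2)^d$, an exponentially small fraction of the $2^d$ states.

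\subsection{Method of proof}

The sampling error at time $n+1$ scales with the total variation $\|\gamma_n^N\|$, and the obvious bound on this quantity is $\gamma_n^+(1)$. Overlap gives a better one. The density of $\gamma_{n-1}^NR_n$ at a point is the integral of a bounded function against $\gamma_{n-1}^N$, so it is controlled by the \emph{complex} semigroup. This closes a second-moment inequality over horizons of order $N$. To go further we show that, from any state, the leading component soon becomes comparable with the total mass again (Lemma~\ref{lem:return}). We then restart the estimate at that stopping time.

Under the squared rule, the diagonal part of the sampling covariance is $\|f_n\|_2^2/N$ times the identity, whatever the shape of $f_n$. Each mode receives this much squared norm per step and then retains a fraction $|\lambda_i|^2$ of what it holds. The modes $i\geq1$ can therefore hold a fraction $N_c/N$ of the total. To prove this for a single run we must control the weights $1/\overline{f_n}$, which may have no fourth moment. We do so with a small-ball estimate and truncation.

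\subsection{Variance comparison}

The following comparison needs neither stability nor bounded weights. For positive kernels it settles the finite-$N$ variance question raised by \citet{LDS22}. Both results of this section are proved in Appendix~\ref{app:compare}.

\begin{prop}[Marginal and standard SMC]\label{prop:compare}
Suppose that $\gamma_0\ll M_0$, $\|Q_n\|<\infty$ and $Q_n(x,\cdot)\ll M_n(x,\cdot)$. Use the plain mixture rule. For all $N\ge1$, $n\ge0$ and bounded $\varphi$,
\[
\E|\gamma_n^N(\varphi)-\gamma_n(\varphi)|^2\le\E|\widetilde\gamma_n^N(\varphi)-\gamma_n(\varphi)|^2,
\qquad
\E|\widetilde\gamma_n^N(\varphi)|^2\ge\frac{\gamma_n^+(|\varphi|)^2}{N}.
\]
\end{prop}

Whatever its proposals, standard SMC thus needs a population of the order of the inverse square of the average sign to estimate $\gamma_n(1)$ with bounded relative variance. In example \eqref{eq:spin} this is $(1+\theta^2)^{dn}$. For a model satisfying Assumptions~\ref{a:weights}--\ref{a:overlap} with $|\gamma_n(1)|\ge b\|\gamma_n\|$, marginal SMC needs $O(n)$ particles, and so $O(n^3)$ operations in total.

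The last result shows that the threshold is not peculiar to the squared rule.

\begin{prop}[Other proposals]\label{prop:lower}
In the setting of Theorem~\ref{thm:exact}, consider the plain algorithm with a different rule.
\begin{enumerate}
\item[(a)] If $Q$ is normal and $f_0\ne0$ almost everywhere, every independent rule with a positive density satisfies
$\limsup_n(\E|\gamma_n^N(1)|^2)^{1/n}\ge\Lambda_N$.
Equality holds when $Q$ is a convolution kernel on a compact abelian group and $r_n=\nu$ is Haar measure.
\item[(b)] Every rule, however it depends on the past, satisfies $\E|\gamma_n^N(1)|\ge(6\sqrt N)^{-n-1}\gamma_n^+(1)$.
\end{enumerate}
\end{prop}

In example \eqref{eq:spin}, the mixture rule with $M_0=\nu$ and $M_n\propto|Q|$ proposes from Haar measure. Its growth rate is therefore exactly $\Lambda_N$. More generally, suppose that Assumption~\ref{a:normal} holds and $|Q(x,y)|\ge\|Q\|_{\HS}/\alpha$. Since $\|Q\|_{\HS}^2\ge(1-\theta^2)N_c$, part (b) shows that every rule has exponentially growing error when $N<(1-\theta^2)N_c/(36\alpha^2)$.

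\section{Discussion}\label{sec:disc}

For positive models with weights bounded above and below, marginalization improves a constant in the asymptotic variance. For stable complex models it replaces exponential cost in the time horizon by polynomial cost, and the population at which this happens can be read from the spectrum. The dependence on the size of the system remains: $N_c$ is exponential in $d$ for tensor powers, and Proposition~\ref{prop:lower}(b) shows that no proposal avoids this in example \eqref{eq:spin}.

The sharp transition for a single run is proved for the squared rule with auxiliary particles, and for normal, diffuse kernels. We have not determined the sharp constant for a general mixture rule, or the best constant over all adaptive rules. For non-normal kernels, Theorem~\ref{thm:exact}(a) suggests the threshold $\sum_{j\ge1}\|Q^j-P\|_{\HS}^2$, where $P$ is the leading spectral projection.

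\appendix

\section{Notation}

Let $\F_n$ be generated by all draws up to and including time $n$, with $\F_{-1}$ trivial. The local errors $\xi_n=\gamma_n^N-\mu_n^N$ are martingale differences, and
\begin{equation}\label{eq:tele}
\gamma_n^N(\varphi)=\gamma_p^N(\Gamma_{p:n}\varphi)+\sum_{k=p+1}^n\xi_k(\Gamma_{k:n}\varphi).
\end{equation}
For $p=-1$ the first term is read as $\gamma_n(\varphi)$. Given $\F_{n-1}$, the measure $A_n$ is symmetric in law and independent of the $X_n^i$. The triangle inequality then gives
\begin{equation}\label{eq:seed}
\E\big[|\gamma_n^N(\varphi)|\mid\F_{n-1}\big]\ge\E\big[|A_n(\varphi)|\mid\F_{n-1}\big].
\end{equation}

For the squared rule put $u_n=\|f_n\|_2^2$, which is $\F_{n-1}$-measurable. In the plain case, separating diagonal and off-diagonal terms gives, for $\varphi\in L^2(\nu)$,
\begin{equation}\label{eq:white}
\E\big[|\gamma_n^N(\varphi)|^2\mid\F_{n-1}\big]=\Big(1-\frac1N\Big)|\nu(f_n\varphi)|^2+\frac{u_n}N\int_{\{f_n\ne0\}}|\varphi|^2\rd\nu .
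\end{equation}
Auxiliary particles add $t_n^2\|\varphi\|_2^2$. Let $\sigma=N^{-1}$ in the plain case and $\sigma=N^{-1}+N^{-4/3}$ in the setting of Theorem~\ref{thm:transition}. For every Hilbert--Schmidt kernel $H$ we obtain
\begin{equation}\label{eq:noise}
\E\big[|\xi_n(\varphi)|^2\mid\F_{n-1}\big]\le\sigma u_n\|\varphi\|_2^2,\qquad
\E\big[\|\xi_nH\|_2^2\mid\F_{n-1}\big]\le\sigma u_n\|H\|_{\HS}^2 ,
\end{equation}
where $\xi_nH(y)=\xi_n(H(\cdot,y))$. In terms of densities, \eqref{eq:tele} reads
\begin{equation}\label{eq:tele2}
f_n=f_pQ^{n-p}+\sum_{k=p}^{n-1}\xi_kQ^{n-k}.
\end{equation}
Under Assumption~\ref{a:normal} we put $e_j=\sum_{i\ge1}|\lambda_i|^{2j}$. Then
\begin{equation}\label{eq:e}
\|Q^j\|_{\HS}^2=1+e_j,\qquad\sum_{j\ge1}e_j=N_c,\qquad e_j\le\theta^{2j-2}N_c,\qquad\sum_{j=1}^Je_j\ge(1-\theta^{2J})N_c .
\end{equation}
The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $N$ or on time.

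\section{Proof of the time-uniform bounds in Theorem~\ref{thm:uniform}}\label{app:uniform}

We use the scaling $\|\gamma_n\|=1$, so that $1\le\|Q_n\|\le\alpha$ and $\|\Gamma_{k:n}\|\le2\alpha$. Write $\E_p=\E[\,\cdot\mid\F_p]$, and put
\[
s_n=\|\gamma_n^N\|,\qquad m_n=\gamma_n^N(h_n),\qquad s_{-1}=m_{-1}=1 .
\]
By Assumption~\ref{a:stable}, $(m_n)$ is a martingale and $|m_n|\le\alpha s_n$. Assumption~\ref{a:weights} gives $|G_k^N|\le\alpha s_{k-1}$. Also $t_k^2\le\alpha^2s_{k-1}^2/N$. Hence \eqref{eq:tele} yields
\begin{equation}\label{eq:l2}
\E_p\big|\gamma_n^N(\varphi)-\gamma_p^N(\Gamma_{p:n}\varphi)\big|^2\le\frac{2\alpha^2}N\sum_{k=p+1}^n\|\Gamma_{k:n}\varphi\|_\infty^2\,\E_ps_{k-1}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Since $s_0\le\alpha+1$, Lemma~\ref{lem:mass} below gives $\E s_k^2\le C(1+C/N)^k$, with or without the auxiliary particle. Part (a) follows by summing \eqref{eq:l2} with $p=-1$.

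For (b) we may assume that $N$ is large, since $b\le1$. The uniform phase $\omega_n^1$ ensures that $s_n>0$ almost surely. By Lemma~\ref{lem:mass} and \eqref{eq:l2}, there are constants $\ell$ and $C_0\geq 1$ such that, for every $p\ge0$,
\[
\E_ps_{p+\ell}^2\le\tfrac12s_p^2+C_0|m_p|^2,\qquad\E_p|m_{p+\ell}-m_p|^2\le C_0s_p^2/N .
\]
By \eqref{eq:seed},
\[
\E_p|m_{p+\ell}|\ge\E_p|m_{p+1}|\ge t_{p+1}\,\nu(|h_{p+1}|)\ge N^{-2/3}s_p/\alpha .
\]
Thus Lemma~\ref{lem:return} applies to $(m,s^2)$ observed every $\ell$ steps, with $\delta=N^{-1/3}/\alpha^2$.

Let $T=\lceil\sqrt N\rceil$ and first suppose $n\ge2T$. Let $\tau$ be the first time $p\ge n-2T$ at which $s_p^2\le4C_0|m_p|^2$. Lemma~\ref{lem:return} gives
\[
\Pp(\tau>n-T)\le C\exp(-cN^{1/6}/\log N)\le C/\sqrt N .
\]
On $\{\tau\le n-T\}$, Lemma~\ref{lem:mass} gives $\E_\tau s_k^2\le C|m_\tau|^2$ for $\tau\le k\le n$.

Put $\phi=\varphi-g\,\gamma_n(\varphi)/\gamma_n(g)$. The error in (b) is $\gamma_n^N(\phi)/\gamma_n^N(g)$. Since $\gamma_n(\phi)=0$, Assumption~\ref{a:stable} gives $\|\Gamma_{k:n}\phi\|_\infty\le2\alpha\theta^{n-k}/b$. It also gives $|\gamma_\tau^N(\Gamma_{\tau:n}g)-m_\tau\gamma_n(g)|\le\alpha\theta^Ts_\tau$. By \eqref{eq:l2}, on $\{\tau\le n-T\}$,
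\begin{equation}\label{eq:restart}
\E_\tau|\gamma_n^N(\phi)|^2\le\frac{C|m_\tau|^2}{b^2N},\qquad
\E_\tau|\gamma_n^N(g)-m_\tau\gamma_n(g)|^2\le\frac{CT|m_\tau|^2}N .
\end{equation}
The second bound shows that $|\gamma_n^N(g)|\ge b|m_\tau|/2$ except with conditional probability at most $C/(b^2\sqrt N)$. Where this inequality holds, the first bound shows that the ratio contributes at most $C/(b^2\sqrt N)$ to the expectation.

If $n<2T$, then \eqref{eq:restart} holds with $\tau=-1$, because $\E s_k^2\le C$ for $k\le2T$. The same argument applies.
\end{proof}

\subsection{Auxiliary results for the proof of Theorem~\ref{thm:uniform}}

The first lemma is the step at which cancellation is used.

\begin{lemma}[Total mass]\label{lem:mass}
For $0\le p\le n$ we have $\E_ps_n^2\le Cs_p^2(1+C/N)^{n-p}$. If $n-p\le N$, then
\[
\E_ps_n^2\le C|m_p|^2+C\Big(\theta^{n-p}+\frac{n-p}N\Big)s_p^2 .
\]
\end{lemma}

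\begin{proof}
Define the real measure
\[
\zeta_k=\frac1N\sum_i|G_k^N(X_k^i)|\,\delta_{X_k^i}-|\mu_k^N|+|A_k| .
\]
The first term has conditional mean $|\mu_k^N|$, so $\E_{k-1}|\zeta_k(\varphi)|^2\le C\|\varphi\|_\infty^2s_{k-1}^2/N$. Moreover
\[
|\gamma_k^N|\le|\gamma_{k-1}^N|\,|S_k|+|\gamma_{k-1}^NR_k|+\zeta_k .
\]
Integrate the non-negative function $v_k=|S_{k+1}|\cdots|S_n|1$, where $v_n=1$, and sum over $k$. Assumption~\ref{a:overlap} gives
\begin{equation}\label{eq:mass}
s_n\le\alpha\theta^{n-p}s_p+\sum_{k=p+1}^n\big(\alpha\theta^{n-k}\|\gamma_{k-1}^NR_k\|+|\zeta_k(v_k)|\big).
\end{equation}

The kernel $R_k$ has a jointly measurable density with respect to $\nu$, bounded by $\alpha$. Hence
\[
\|\gamma_{k-1}^NR_k\|^2\le\int\big|\gamma_{k-1}^N(R_k(\cdot,y))\big|^2\nu(\rd y).
\]
Put $D^2=N^{-1}\sum_{j=p}^{n-1}\E_ps_j^2$. Applying \eqref{eq:l2} and Assumption~\ref{a:stable} to each function $R_k(\cdot,y)$, we get
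\[
(\E_p\|\gamma_{k-1}^NR_k\|^2)^{1/2}\le C\big(|m_p|+\theta^{k-1-p}s_p+D\big).
\]
Also $(\E_p|\zeta_k(v_k)|^2)^{1/2}\le C\theta^{n-k}D$. Use Minkowski's inequality in \eqref{eq:mass}, together with $(j+1)^2\theta^{2j}\le C\theta^j$. The result is
\[
\E_ps_n^2\le C\Big(|m_p|^2+\theta^{n-p}s_p^2+\frac1N\sum_{j=p}^{n-1}\E_ps_j^2\Big).
\]
The discrete Gronwall inequality gives the first claim. Substituting it back gives the second.
\end{proof}

The next lemma is also used in Appendix~\ref{app:transition}.

\begin{lemma}[Return of the signal]\label{lem:return}
Let $(m_j)_{j\ge0}$ be a complex martingale and $(V_j)_{j\ge0}$ a positive adapted process. Let $C_0\ge1$ and $1/N\le\delta\le1$, and suppose that for all $j$
\[
\E_jV_{j+1}\le\tfrac12V_j+C_0|m_j|^2,\qquad\E_j|m_{j+1}-m_j|^2\le\frac{C_0V_j}N,\qquad(\E_j|m_{j+1}|)^2\ge\frac{\delta V_j}N .
\]
Let $\tau=\inf\{j\geq 0:V_j\le4C_0|m_j|^2\}$ and $J_0=\lceil7\log(2N)\rceil$. Then
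\[
\Pp(\tau>J)\le\Big(1-\frac\delta{20C_0}\Big)^{\lfloor J/J_0\rfloor}.
\]
\end{lemma}

\begin{proof}
Condition on time $0$ and suppose that $\tau>0$. On $\{\tau>j\}$ we have $\E_jV_{j+1}\le\frac34V_j$. Therefore $\E[V_j;\tau>j]\le(3/4)^jV_0$.

Put $a=\E|m_1|$. Then $a\ge|m_0|$ and $a^2\ge\delta V_0/N\ge V_0/N^2$. The stopped martingale satisfies
\[
\E|m_{\tau\wedge J_0}|\ge a,\qquad\E|m_{\tau\wedge J_0}|^2\le|m_0|^2+\frac{4C_0V_0}N\le\frac{5C_0a^2}\delta .
\]
On $\{\tau>J_0\}$ we have $|m_{J_0}|^2\le V_{J_0}$, so
\[
\E[|m_{J_0}|;\tau>J_0]\le(3/4)^{J_0/2}V_0^{1/2}\le\frac{V_0^{1/2}}{2N}\le\frac a2 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac a2\le\E[|m_\tau|;\tau\le J_0]\le a\sqrt{5C_0/\delta}\ \Pp(\tau\le J_0)^{1/2}.
\]
Thus $\Pp(\tau\le J_0)\ge\delta/(20C_0)$. Repeat the argument conditionally at times $J_0,2J_0,\dots$
\end{proof}

\section{Proof of the growth rate in Theorem~\ref{thm:exact}}\label{app:exact}

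\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Apply \eqref{eq:white} to $Q^{j+1}(\cdot,y)$ and integrate over $y$. For $j\ge0$ this gives
\begin{equation}\label{eq:step}
\E\big[\|f_{n+1}Q^j\|_2^2\mid\F_{n-1}\big]\le\Big(1-\frac1N\Big)\|f_nQ^{j+1}\|_2^2+\frac{u_n}N\|Q^{j+1}\|_{\HS}^2 ,
\end{equation}
with equality under the non-vanishing condition. Define
\[
V(f)=\sum_{j\ge0}z^j\|fQ^j\|_2^2 .
\]
Since $z<1$ and the spectral radius is $1$, the ratio $V(f)/\|f\|_2^2$ lies between $1$ and a finite number depending only on $Q$ and $N$. Multiply \eqref{eq:step} by $z^j$, sum, and use \eqref{eq:z}:
\[
\E[V(f_{n+1})\mid\F_{n-1}]\le\Big(1-\frac1N\Big)\frac{V(f_n)-u_n}z+\frac{u_n}N\,\frac{N-1}z=\Lambda_NV(f_n).
\]
So $\Lambda_N^{-n}V(f_n)$ is a supermartingale, and a martingale under the non-vanishing condition. By \eqref{eq:white}, $\E|\gamma_n^N(\varphi)|^2\le\|\varphi\|_2^2\,\E u_n$. Under the same condition it is also at least $\|\varphi\|_2^2\,\E u_n/N$. This proves (a).

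(b) For $0\le x\le\theta^2$,
\[
\frac{z(1-\theta^2)}{1-z\theta^2}\,\frac x{1-x}\le\frac{zx}{1-zx}\le\frac x{1-x}.
\]
Use the left inequality in \eqref{eq:bose} and drop the term $i=0$. This gives $1/z\ge\theta^2+(1-\theta^2)N_c/(N-1)$, which implies the lower bound on $\Lambda_N$.

The right inequality gives $z/(1-z)\ge N-1-N_c$. For $N>N_c+1$ it follows that
\[
\Lambda_N\le\Big(1-\frac1N\Big)\Big(1+\frac1{N-1-N_c}\Big)=1+\frac{N_c}{N(N-1-N_c)}=:\Lambda^* .
\]
Let $m_n=\langle f_n,\psi_0\rangle$. Since $|\langle f,\psi_0\rangle|^2\le(1-z)V(f)\le\|f\|_2^2$, we have $\E|m_n|^2\le(\Lambda^*)^nu_0$. Project \eqref{eq:tele2}, with $p=0$, onto the orthogonal complement of $\psi_0$, and use \eqref{eq:noise}. We obtain
\[
\E u_n\le\E|m_n|^2+u_0+\frac1N\sum_{j=1}^ne_j\,\E u_{n-j}.
\]
By \eqref{eq:e} and induction, $\E u_n\le2(\Lambda^*)^nu_0/(1-N_c/N)$, as required.
\end{proof}

\section{Proof of the phase transition in Theorem~\ref{thm:transition}}\label{app:transition}

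In this appendix $\E_p$ denotes expectation given $\F_{p-1}$, the $\sigma$-field which determines $f_p$. All $o$, $o_{\Pp}$ and $O_{\Pp}$ statements are uniform in $f_0$ and in the time index. Put
\[
m_n=\langle f_n,\psi_0\rangle,\qquad q_n=|m_n|^2/u_n .
\]
No row of $Q$ vanishes, so the uniform phases ensure that $u_n>0$ almost surely. We use the version $\overline{\psi_0}(x)=\int Q(x,y)\overline{\psi_0}(y)\nu(\rd y)$. Then $m_{n+1}=\gamma_n^N(\overline{\psi_0})$, so $(m_n)$ is a martingale. The operator norm of $Q$ is $1$, and $\|Q\|_{\HS}^2\le CN$. Assumption~\ref{a:diffuse} and \eqref{eq:noise} therefore give
\begin{equation}\label{eq:basic}
\|Q^j(x,\cdot)\|_2^2\le CN,\quad\|\psi_0\|_\infty^2\le CN,\quad\E_k|m_{k+1}-m_k|^2\le\sigma u_k,\quad\E_ku_{k+1}\le Cu_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
We bound $\E q_n$ from below, and then $q_n$ from above in probability.

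\emph{Lower bound.} Only $\rho<1$ needs proof. Fix $\rho'\in(\rho,1)$, on which constants may depend, and let $T=\lceil N^{9/10}\rceil$. By \eqref{eq:noise} and \eqref{eq:tele2}, the numbers $y_j=\E_pu_{p+j}$ satisfy
\begin{equation}\label{eq:ren}
y_j\le|m_p|^2+\theta^{2j}u_p+\sigma\sum_{i=1}^j(1+e_i)y_{j-i}.
\end{equation}
For large $N$ we have $\sigma(2T+N_c)\le\rho'$. Hence $y_j\le Cu_p$ for $j\le2T$, and $\sigma\sum_{i=1}^jy_{j-i}\le CTu_p/N$ in that range. By \eqref{eq:e} we can choose $\vartheta\in(\theta,1)$, independent of $N$, such that $\sigma\sum_{i\ge1}e_i\vartheta^{-i}\le\rho'$ for large $N$. Induction in \eqref{eq:ren} now gives
\begin{equation}\label{eq:sharp}
\E_pu_{p+j}\le\frac{|m_p|^2+(\vartheta^j+CT/N)u_p}{1-\rho'},\qquad0\le j\le2T .
\end{equation}
Indeed, the right side at $j-i$ is at most $\vartheta^{-i}$ times its value at $j$.

By \eqref{eq:basic} and \eqref{eq:sharp}, the first two hypotheses of Lemma~\ref{lem:return} hold for $(m,u)$ observed every $\ell$ steps, for a fixed large $\ell$. For the third, let $W=L^{-1/2}\sum_l\omega_p^l\,\overline{\psi_0}(Y_p^l)$. Then
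\[
\E|W|^2=1,\qquad\E|W|^4\le2+\|\psi_0\|_\infty^2/L\le C\sqrt N .
\]
H\"older's inequality gives $(\E|W|)^2\ge1/\E|W|^4$. By \eqref{eq:seed},
\[
(\E_p|m_{p+\ell}|)^2\ge(\E_p|m_{p+1}|)^2\ge cN^{-4/3}N^{-1/2}u_p .
\]
So the third hypothesis holds with $\delta=cN^{-5/6}$, and $\delta T/\log N\to\infty$.

Let $n\ge N\ge2T$, and let $\tau$ be the first time $p\ge n-2T$ with $u_p\le4C_0|m_p|^2$. Lemma~\ref{lem:return} shows that $\Pp(\tau\le n-T)\to1$. On this event, the martingale property, the Cauchy--Schwarz inequality and \eqref{eq:sharp} give
\[
|m_\tau|^2\le(\E_\tau|m_n|)^2\le\E_\tau q_n\cdot\E_\tau u_n\le\E_\tau q_n\cdot\frac{(1+o(1))|m_\tau|^2}{1-\rho'} .
\]
Since $m_\tau\ne0$ and $\rho'$ was arbitrary,
\begin{equation}\label{eq:low}
\E q_n\ge(1-\rho)_+-o(1).
\end{equation}

\emph{Upper bound.} Now let $\rho$ be arbitrary. Fix an integer $J\geq1$ and put $p=n-J^2$. By \eqref{eq:basic}, $u_{k+1}/u_k=O_{\Pp}(1)$. By \eqref{eq:e}, $e_1/N$ is bounded away from zero, so Lemma~\ref{lem:energy} below with $j=1$ gives $u_k/u_{k+1}=O_{\Pp}(1)$. Thus all ratios among $u_p,\dots,u_n$ are $O_{\Pp}(1)$.

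For $0\le i\le J^2$, apply Lemma~\ref{lem:energy} with $k=p+i-j$ for $j=1,\dots,i$ and add the inequalities. Since $\|f_pQ^i\|_2\ge|m_p|$,
\[
u_{p+i}\ge|m_p|^2+\sum_{j=1}^i\frac{e_j}Nu_{p+i-j}-o_{\Pp}(1)u_n .
\]
Let $\beta=N^{-1}\sum_{j=1}^Je_j$. Induction on $r=0,\dots,J$ shows that
\[
u_{p+i}\ge|m_p|^2(1+\beta+\dots+\beta^r)-o_{\Pp}(1)u_n\qquad\text{for }rJ\le i\le J^2 .
\]
By \eqref{eq:basic}, $|m_n-m_p|^2=o_{\Pp}(1)u_n$. Taking $r=J$ and using \eqref{eq:e}, we get
\[
q_n\le\Big(\sum_{r=0}^J\big[(1-\theta^{2J})\rho\big]^r\Big)^{-1}+o_{\Pp}(1).
\]
The first term tends to $(1-\rho)_+$ as $J\to\infty$. Since $q_n\le1$, it follows that $\E[(q_n-(1-\rho)_+)_+]\to0$. Together with \eqref{eq:low} and the identity $|x|=2x_+-x$, this proves the theorem.
\end{proof}

\subsection{Auxiliary results for the proof of Theorem~\ref{thm:transition}}

We first show that the region where the weights are very large has small measure.

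\begin{lemma}[Small values]\label{lem:small}
Let $D_k=\{y:|f_k(y)|^2<N^{-9/10}u_k\}$. Then $\E\,\nu(D_k)\to0$, uniformly in $k\ge1$ and $f_0$.
\end{lemma}

\begin{proof}
Let $a,a_1,\dots,a_L\in\mathbb C$ with $\sum_l|a_l|^2=1$, and let $0<\varepsilon<1$. For independent uniform phases,
\begin{equation}\label{eq:ball}
\Pp\Big(\Big|a+\sum_l\omega^la_l\Big|\le\varepsilon\Big)\le C\sqrt\varepsilon .
\end{equation}
To see this, first suppose that some $|a_l|\ge\sqrt\varepsilon$ and condition on the other phases. A disc of radius $\varepsilon$ covers a fraction at most $C\sqrt\varepsilon$ of a circle of radius $|a_l|$. Otherwise $\sum_l|a_l|^3\le\sqrt\varepsilon$, and \eqref{eq:ball} follows from the Berry--Esseen inequality for the real part of the sum, whose variance is $1/2$.

Let $Y\sim\nu$ be independent of the algorithm. Then
\[
f_k(Y)=a+N^{-2/3}u_{k-1}^{1/2}L^{-1/2}\sum_l\omega_{k-1}^lQ(Y_{k-1}^l,Y),
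\]
where $a$ does not depend on these phases. By Assumption~\ref{a:diffuse}, with probability tending to one the squared moduli of the coefficients of the phases sum to at least $N^{-5/6}u_{k-1}$. Since $13/15>5/6$, \eqref{eq:ball} gives
\[
\Pp\big(|f_k(Y)|^2<N^{-13/15}u_{k-1}\big)\to0 .
\]
By \eqref{eq:basic}, $\Pp(u_k>N^{1/30}u_{k-1})\to0$. As $9/10-1/30=13/15$, we conclude that $\Pp(Y\in D_k)\to0$.
\end{proof}

We can now show that the squared norm added in expectation is also added in a typical run.

\begin{lemma}[Added noise]\label{lem:energy}
For each fixed $j\ge1$, uniformly in $k\ge1$ and $f_0$,
\[
\|f_{k+1}Q^{j-1}\|_2^2\ge\|f_kQ^j\|_2^2+\Big(\frac{e_j}N-o_{\Pp}(1)\Big)u_k .
\]
\end{lemma}

\begin{proof}
Condition on $\F_{k-1}$ and scale so that $u_k=1$. We have $f_{k+1}Q^{j-1}=f_kQ^j+\xi_kQ^j$. For $v\in L^2(\nu)$ let $\varphi_v(x)=\langle Q^j(x,\cdot),v\rangle$. Then $\|\varphi_v\|_2\le\|v\|_2$ and $\langle\xi_kQ^j,v\rangle=\xi_k(\varphi_v)$. By \eqref{eq:noise}, the cross term $\langle\xi_kQ^j,f_kQ^j\rangle$ has second moment at most $\sigma$. Also
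\[
\E_k\|A_kQ^j\|_2^2=N^{-4/3}\|Q^j\|_{\HS}^2\le CN^{-1/3}.
\]
Put $Z_i=Q^j(X_k^i,\cdot)/\overline{f_k(X_k^i)}$ and $Z_i^\circ=Z_i-f_kQ^j$. Since $e_j/N$ is bounded, it remains to prove that
\begin{equation}\label{eq:goal}
\Big\|\frac1N\sum_iZ_i^\circ\Big\|_2^2\ge\frac{e_j}N-o_{\Pp}(1).
\end{equation}

The $Z_i^\circ$ are conditionally independent and centred. They satisfy $\E_k|\langle Z_i^\circ,v\rangle|^2\le\|v\|_2^2$ and $\E_k\|Z_i^\circ\|_2^2\le CN$. Hence $\E_k|\langle Z_1^\circ,Z_2^\circ\rangle|^2\le CN$. The real parts of the inner products belonging to distinct unordered pairs are uncorrelated. The off-diagonal part of the square in \eqref{eq:goal} therefore has second moment at most $CN^{-4}N^2N=C/N$.

For the diagonal part, the triangle inequality gives
\[
\Big(N^{-2}\sum_i\|Z_i^\circ\|_2^2\Big)^{1/2}\ge\Big(\sum_iW_i\Big)^{1/2}-N^{-1/2},\qquad W_i=N^{-2}\|Z_i\|_2^2\,\mathbf 1\{X_k^i\notin D_k\}.
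\]
By \eqref{eq:basic}, $0\le W_i\le CN^{-1/10}$, and
\[
\E_k\sum_iW_i=\frac1N\int_{E\setminus D_k}\|Q^j(x,\cdot)\|_2^2\,\nu(\rd x)\ge\frac{e_j}N-C\nu(D_k).
\]
This mean is at most $C$, so the conditional variance of $\sum_iW_i$ is at most $CN^{-1/10}$. Chebyshev's inequality and Lemma~\ref{lem:small} give \eqref{eq:goal}.
\end{proof}

\section{Variance comparison}\label{app:compare}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
To a weighted population $(w^i,x^i)$ associate $\gamma=\sum_iw^i\delta_{x^i}$ and $a=\sum_i|w^i|\delta_{x^i}$. In the marginal algorithm coincident particles have equal weights, so $a=|\gamma|$. Consider functionals of the form
\[
\Phi(\gamma,a)=|\gamma(\psi)|^2+(a\otimes a)(H),
\]
where $\psi$ is bounded and $H:E^2\to[0,\infty]$ is measurable. Let
\[
J_n(x,\rd y)=\left|\frac{\rd Q_n(x,\cdot)}{\rd M_n(x,\cdot)}(y)\right|^2M_n(x,\rd y).
\]

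Let $X$ be the position and $W/N$ the weight of one particle produced by a standard step from this population. Then
\[
\E[W\psi(X)]=\gamma Q_n(\psi),\quad\E[|W|\chi(X)]=a|Q_n|(\chi),\quad\E[|W|^2\chi(X)]=a(1)\,aJ_n(\chi)
\]
for $\chi\ge0$. Separate the diagonal and off-diagonal terms in $\Phi$. Its expected value after the step is $\Phi^-(\gamma,a)$, where $\Phi^-$ has the same form with
\begin{align*}
\psi^-&=(1-1/N)^{1/2}Q_n\psi,\\
H^-(x,x')&=(1-1/N)\,|Q_n|^{\otimes2}H(x,x')+\frac1N\int J_n(x,\rd y)\big(|\psi(y)|^2+H(y,y)\big).
\end{align*}

In a marginal step from the same population, $X$ has the same law and $W$ is replaced by $G_n^N(X)=\E[W\mid X]$. This leaves the first of the three expectations unchanged. By Jensen's inequality it does not increase the other two. Since $H\ge0$, the expected value of $\Phi$ after a marginal step is at most $\Phi^-(\gamma,a)$.

Start from $\Phi=|\gamma(\varphi)|^2$ at time $n$ and iterate backwards. The two algorithms have the same law at time $0$, so $\E|\gamma_n^N(\varphi)|^2\le\E|\widetilde\gamma_n^N(\varphi)|^2$. Both estimates are unbiased, which proves the first inequality.

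For the second, $\widetilde\gamma_n^N(\varphi)$ is a sum of $N$ conditionally independent and identically distributed terms $Z_i$. Iterating the second of the three identities gives $N\E|Z_1|=\gamma_n^+(|\varphi|)$. Therefore $\E|\sum_iZ_i|^2\ge N\E|Z_1|^2\ge\gamma_n^+(|\varphi|)^2/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
(a) Let $r>0$ be the density of the proposal. Suppose that the upper limit is smaller than some $\Lambda<\Lambda_N$. Since $\E|\gamma_n^N(1)|^2\ge N^{-1}\int\E|f_n|^2/r\,\rd\nu$, the function
\[
v(y)=\frac1{r(y)}\sum_{n\ge0}\Lambda^{-n}\,\E|f_n(y)|^2
\]
is finite almost everywhere. It is positive almost everywhere because $f_0$ does not vanish. For almost every $y$,
\begin{equation}\label{eq:ind}
\E|f_{n+1}Q^j(y)|^2=\Big(1-\frac1N\Big)\E|f_nQ^{j+1}(y)|^2+\frac1N\int\frac{\E|f_n(x)|^2}{r(x)}|Q^{j+1}(x,y)|^2\nu(\rd x).
\end{equation}
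Put $z'=(1-1/N)/\Lambda>z$. By \eqref{eq:z} we can choose $J$ so that $H(x,y)=\sum_{j=1}^J(z')^j|Q^j(x,y)|^2$ has integral greater than $N-1$. Iterating \eqref{eq:ind} and summing over $n$ gives
\[
(N-1)\,r(y)v(y)\ge\int v(x)H(x,y)\nu(\rd x).
\]
Dividing by $v(y)$ and integrating, we find
\begin{equation}\label{eq:contra}
N-1\ge\iint\frac{v(x)}{v(y)}H(x,y)\,\nu(\rd x)\nu(\rd y).
\end{equation}

Let $(X,Y)$ have density proportional to $H$. By normality, both marginals of $|Q^j(x,y)|^2$ equal $\sum_i|\lambda_i|^{2j}|\psi_i|^2$. So $X$ and $Y$ have the same law. For $t>1$ let $v_t=(v\wedge t)\vee t^{-1}$. Then $\E\log(v_t(X)/v_t(Y))=0$, and Jensen's inequality gives $\E[v_t(X)/v_t(Y)]\ge1$. These ratios are bounded by $1\vee(v(X)/v(Y))$, which is integrable by \eqref{eq:contra}. Letting $t\to\infty$ gives $\E[v(X)/v(Y)]\ge1$. This contradicts \eqref{eq:contra} and the choice of $J$.

For a convolution kernel, $\|Q^j(x,\cdot)\|_2=\|Q^j\|_{\HS}$ for every $x$. With $r=1$, integrating \eqref{eq:ind} gives the expectation of \eqref{eq:step} with equality. Hence $\E V(f_n)=\Lambda_N^nV(f_0)$, with $V$ as in Appendix~\ref{app:exact}. Since $\E\|f_n\|_2^2/N\le\E|\gamma_n^N(1)|^2\le\E\|f_n\|_2^2$, the growth rate is $\Lambda_N$.

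(b) Let $Z_1,\dots,Z_N$ be independent, identically distributed and integrable complex variables, with sum $S$. Let $Z_i'$ be independent copies and $\epsilon_i$ independent random signs. By symmetrization,
\[
\E\Big|\sum_i\epsilon_iZ_i\Big|\le\E\Big|\sum_i(Z_i-Z_i')\Big|+\sqrt N\,|\E Z_1|\le3\,\E|S| .
\]
Khintchine's inequality bounds the left side below by $3^{-1/2}\E(\sum_i|Z_i|^2)^{1/2}\ge(N/3)^{1/2}\E|Z_1|$. Thus $\E|S/N|\ge\E|Z_1|/(6\sqrt N)$.

Apply this conditionally on $\F_{n-1}$ to $Z_i=G_n^N(X_n^i)Q(X_n^i,y)$. Whatever the proposal,
\[
\E|f_{n+1}(y)|\ge\frac1{6\sqrt N}\int\E|f_n(x)|\,|Q(x,y)|\,\nu(\rd x).
\]
Iterating gives $\E\|f_n\|_1\ge(6\sqrt N)^{-n}\gamma_n^+(1)$. One further application, to $Z_i=G_n^N(X_n^i)$, completes the proof.
\end{proof}

\end{document}
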